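# The Price of Noise for the Set Covering Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

On noise-free data, the set covering machine learns a conjunction of $r$ balls in polynomial time from a number of examples almost linear in $r$. We ask what becomes of this guarantee when the labels are noisy. For balls in $\mathbb R^d$, with $d$ fixed, we give a polynomial-time learner whose error exceeds that of the best $r$-ball machine by $O(\sqrt{r^{\lceil d/2\rceil}\ln m/m})$, for any distribution and any noise. The exponent $\lceil d/2\rceil$ is optimal for statistical query algorithms, and we determine their whole trade-off between accuracy and number of queries, up to logarithmic factors. Assuming that sparse noisy linear equations are hard, no polynomial-time learner can do better than half this exponent. Both lower bounds hold under arbitrarily small bounded noise, although almost linear samples suffice with unlimited time. For arbitrary features, we give a necessary and sufficient condition for statistical query algorithms to avoid this gap.

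**Keywords:** Set Covering Machines, Agnostic Learning, Bounded Noise, Statistical Queries, Computational Sample Complexity.

## 1. Introduction

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) rests on two guarantees. If $r$ features explain the training set, the greedy algorithm finds $O(r\ln m)$ features that do so. And a machine with few features generalizes. Together they show that about $r$ examples suffice to learn in polynomial time.

The SCM was designed for noisy data, and its penalty parameter lets it make errors on both classes. The statistical guarantee survives in this setting. The covering guarantees of Marchand and Shawe-Taylor, however, concern only an infinite penalty. This leaves open whether any efficient learner can compete with the best machine of $r$ features from about $r$ noisy examples. Hardness of minimizing the training error does not settle the question, since a learner may return another kind of classifier.

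We show that the answer depends on how the features overlap. The table gives the power of $r$ in the sample size needed for a small constant excess error, for balls in $\mathbb R^d$.

| Labels | Learner | Exponent of $r$ |
|---|---|---|
| noise-free | polynomial time | $1$ (known) |
| noisy | unlimited time | $1$ (known) |
| noisy | polynomial time | at most $\lceil d/2\rceil$ |
| noisy | polynomially many statistical queries | exactly $\lceil d/2\rceil$ |
| noisy | polynomial time, $d\ge5$, under Assumption 11 | at least $\lceil d/2\rceil/2$ |

Marchand and Shawe-Taylor also proposed using half-spaces, and learning the metric. For half-spaces, $\lceil d/2\rceil$ is replaced by $\lfloor d/2\rfloor$. If each ball has its own diagonal metric, it is replaced by $d$. Thus feature sets that are nearly equivalent for compression bounds differ polynomially once there is noise.

The closest earlier result is that of Daniely et al. (2013). Assuming that random 3CNF formulas are hard to refute, they proved a gap between efficient and unrestricted agnostic learning of half-spaces over sparse vectors of growing dimension. Bshouty et al. (1998) learned geometric concepts in fixed dimension under random classification noise. Efficient agnostic learners are known for convex polygons in the plane (see Eden et al., 2025). For general Boolean disjunctions, the agnostic learner of Diakonikolas et al. (2025) takes subexponential time. Under noise bounded by $\eta$, half-spaces can be learned efficiently to error $\eta+\epsilon$ (Diakonikolas et al., 2019), whereas approaching the optimal error is hard for statistical queries in growing dimension (Chen et al., 2020). We know of no earlier determination of the exponent of $r$ in every fixed dimension.

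Several of our tools are borrowed. Weighting a cell by the square root of its mass appears in Scott and Nowak (2006), and our greedy learner is a form of agnostic boosting (Feldman, 2010). Lemma 7 is a version of the shallow cutting lemma of Matoušek (1992). The proof of Lemma 8 uses the sampling method of Clarkson and Shor (1989). The moment argument of Section 5 follows Feldman et al. (2018).

Section 2 fixes the model. Section 3 gives two algorithms that compete with any classifier made of few simple cells, and Section 4 shows how to cut a conjunction into such cells. Section 5 proves the lower bounds. Section 6 assembles the main results, Theorem 14 and Corollary 16.

## 2. Few Features Versus Few Overlaps

Let $\mathcal H$ be a set of Boolean-valued features on an input space $X$. A feature $h$ *covers* $x$ if $h(x)=0$. Let $\mathcal C_r$ be the set of conjunctions of at most $r$ features. Disjunctions are handled by exchanging the labels. Examples are drawn independently from a distribution $P$ on $X\times\{0,1\}$, and $\mathrm{er}(f)=P\{f(x)\ne y\}$. We assume $r,m\ge2$ and the usual measurability conditions.

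**Definition 1** *The* excess error *of a learner with output $\hat f$ is*
$$\mathbb E\,\mathrm{er}(\hat f)-\inf_{f\in\mathcal C_r}\mathrm{er}(f).$$
*The output may be any classifier. For $0<\eta<1/2$, the distribution has* $\eta$-bounded noise *if some $f\in\mathcal C_r$ satisfies $P\{y\neq f(x)\mid x\}\le\eta$ almost surely.*

Once its features are given, the SCM uses the data only through counts. The statistical query model of Kearns (1998), in the form given by Feldman et al. (2017), describes such algorithms.

**Definition 2** *A* statistical query learner of precision $m$ *adaptively submits functions $\psi:X\times\{0,1\}\to[0,1]$. If $\mu=\mathbb E_P\psi$, it receives an arbitrary number within*
$$\max\{1/m,\ \sqrt{\mu(1-\mu)/m}\}$$
*of $\mu$. Its guarantees must hold for all such answers.*

This is the accuracy of a count made on $m$ examples, so precision plays the role of sample size. The next quantity is a form of shallow cell complexity (Chan et al., 2012).

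**Definition 3** *For a set $R$ of features, let $R(x)$ be the subset that covers $x$. The* overlap number *$K_t(r)$ is the maximum, over $R\subseteq\mathcal H$ with $|R|\le r$, of the number of distinct sets $R(x)$ of size $t$.*

*A* $(t,n)$-grid *consists of points $x(\mathbf i)$, for $\mathbf i\in\{1,\dots,n\}^t$, and $tn$ features $h_{j,a}$, such that $h_{j,a}$ covers $x(\mathbf i)$ exactly when $i_j=a$.*

A $(t,n)$-grid shows that $K_t(tn)\ge n^t$.

## 3. The Cell Machine

The SCM builds one long conjunction. Our learners instead combine many short ones. Let $\mathcal G$ be a class of Boolean-valued functions, which we call *cells*.

**Definition 4** *A function $f$ has an* $M$-decomposition *on a finite set $Y$ if there are at most $M$ cells $g_k$, and signs, such that $f=\sum_k\pm g_k$ and $\sum_k g_k\le2$ on $Y$.*

Neither learner has to find the decomposition. Write $Pg$ and $P_mg$ for the true and empirical means of $g$. Let $\Pi$ bound the number of labelings that $\mathcal G$ induces on $2m$ points, and put $\tau=(4/m)\ln(8m\Pi)$.

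**Algorithm BuildCM**$(S,\mathcal G,M)$

Input: A training set $S$ of $m$ examples, a class of cells, and a number $M\ge1$.

Output: A classifier.

1. Keep one cell $g$ for each labeling that $\mathcal G$ induces on $S$. Give it a rational weight $w_g$ between $\sqrt{P_mg+\tau}$ and twice this value.
2. By linear programming, find $\hat F=\sum_g c_gg$ that minimizes $P_m|y-\hat F(x)|$ subject to $\sum_g w_g|c_g|\le4\sqrt M$.
3. Draw $\theta$ uniformly from $(0,1)$ and return the indicator of $\hat F(x)>\theta$.

**Theorem 5** *Suppose that every $f\in\mathcal C_r$ has an $M$-decomposition on every set of at most $m$ points. Then, for every $P$, the excess error of* **BuildCM** *is $O(\sqrt{M\tau})$.*

**Proof** We may assume $M\tau\le1$. Let $L_F(x,y)=|y-\bar F(x)|$, where $\bar F$ is $F$ clipped to $[0,1]$. The error of the output, averaged over $\theta$, is $PL_{\hat F}$.

Fix $f\in\mathcal C_r$ and decompose it on the training inputs. By the Cauchy–Schwarz inequality,
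$$\sum_k w_{g_k}\le2\sqrt{M(2+M\tau)}\le4\sqrt M .$$
The decomposition is therefore feasible in step 2. Clipping cannot increase the loss, so $\mathbb E\,P_mL_{\hat F}\le\mathrm{er}(f)$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With our choice of $\tau$, they give an event $E$ of probability at least $1-1/m$ on which every cell satisfies
$$Pg-P_mg\le\sqrt{\tau Pg},\qquad P_mg-Pg\le\sqrt{\tau P_mg}.$$
On $E$, the numbers $Pg+\tau$ and $P_mg+\tau$ are within a factor two of each other. Hence, on $E$, the function $\hat F$ belongs to the fixed class
$$\mathcal F=\Big\{\sum_g c_gg:\ \sum_g|c_g|\sqrt{Pg+\tau}\le4\sqrt{2M}\Big\}.$$

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and write $P_m\sigma F=m^{-1}\sum_i\sigma_iF(x_i)$. For a sample in $E$,
$$\mathbb E_\sigma\sup_{F\in\mathcal F}|P_m\sigma F|
\le8\sqrt M\;\mathbb E_\sigma\max_g\frac{|P_m\sigma g|}{\sqrt{P_mg+\tau}}
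\le8\sqrt{\frac{2M\ln(2\Pi)}m}.$$
The last step holds because the maximum involves at most $\Pi$ subgaussian variables with variance parameter at most $1/m$.

The loss lies in $[0,1]$ and is 1-Lipschitz in $F(x)$. Symmetrize, apply the contraction inequality on $E$, and use the trivial bound outside $E$. This gives
$$\mathbb E\sup_{F\in\mathcal F}|PL_F-P_mL_F|=O(\sqrt{M\tau}+1/\sqrt m).$$
It follows that $\mathbb E\,PL_{\hat F}\le\mathrm{er}(f)+O(\sqrt{M\tau})$. ■

The second learner is greedy and uses only counts. It maintains a function $F:X\to[0,1]$. Define
$$e(g)=\mathbb E[(y-F(x))g(x)],\qquad v(g)=Pg+1/m .$$
The queries $g$ and $g(1+y-F)/2$ both have mean at most $Pg$, so they are answered to within $\sqrt{v(g)/m}$. They give an estimate $\hat e(g)$ with $|\hat e(g)-e(g)|\le3\sqrt{v(g)/m}$. If $b$ is the answer to the query $g$, put $\hat v(g)=2b+3/m$. Since $\sqrt{v/m}\le v/2+1/(2m)$, we have $v\le\hat v\le5v$.

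**Algorithm GreedyCM**$(\mathcal G,m)$

Input: A finite class of cells, and statistical queries of precision $m$.

Output: A classifier.

Initialization: $F=0$.

1. Let $\hat f$ be the indicator of $F>1/2$. Obtain $\hat e(g)$ and $\hat v(g)$ for all $g\in\mathcal G\cup\{\hat f\}$.
2. If no $g$ has $|\hat e(g)|\ge6\sqrt{\hat v(g)/m}$, return $\hat f$.
3. Otherwise choose such a $g$ and add $3\,\mathrm{sign}(\hat e(g))\,g/\sqrt{m\hat v(g)}$ to $F$. Clip $F$ to $[0,1]$ and go to step 1.

**Theorem 6** *Suppose that $X$ is finite and that every $f\in\mathcal C_r$ has an $M$-decomposition on $X$. Then* **GreedyCM** *makes $O(m|\mathcal G|)$ queries and has excess error $O(\sqrt{M/m})$.*

**Proof** In step 3, $e(g)$ has the sign of $\hat e(g)$, and $|e(g)|\ge3\sqrt{\hat v(g)/m}$. If $c$ is the coefficient added, then $\mathbb E(y-F)^2$ decreases by at least
$$2|c|\,|e(g)|-c^2Pg\ge 18/m-9/m .$$
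There are thus at most $m/9$ updates.

At termination, $|e(g)|\le(6\sqrt5+3)\sqrt{v(g)/m}\le17\sqrt{v(g)/m}$ for all $g\in\mathcal G\cup\{\hat f\}$. We may assume $M\le m$. For $f\in\mathcal C_r$, the decomposition and the Cauchy–Schwarz inequality give $|e(f)|\le17\sqrt{3M/m}$. Finally,
$$\mathrm{er}(\hat f)-\mathrm{er}(f)=\mathbb E[(\hat f-f)(1-2F)]-2e(\hat f)+2e(f).$$
The first term on the right is nonpositive by the definition of $\hat f$. ■

## 4. Cutting a Conjunction into Cells

A ball becomes a half-space when $\|x\|^2$ is added as a coordinate. We therefore begin with half-spaces in $\mathbb R^D$. Constants may depend on $D$.

**Lemma 7** *Let $2D+2\le\ell\le r$ and $\rho=\min\{r,(r/\ell)\ln r\}$. Take as cells the intersections of at most $\ell$ half-spaces. On every finite $Y\subset\mathbb R^D$, every intersection of at most $r$ open or closed half-spaces has an $M$-decomposition with $M=O(\rho^{\lfloor D/2\rfloor})$.*

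**Proof** We may assume that the intersection meets $Y$. Replace each half-space by an open one that contains the same points of $Y$ and whose boundary misses $Y$. Take $D+1$ auxiliary open half-spaces that form a simplex around $Y$. After a small perturbation, no $D+1$ bounding hyperplanes share a point.

A hyperplane meets an open simplex exactly when it strictly separates two of its vertices. The set of given hyperplanes meeting an open simplex is thus determined by the faces of their arrangement that contain its vertices. Hence there are $r^{O(1)}$ such sets. A random choice of $O((r/\ell)\ln r)$ hyperplanes hits, with positive probability, all those of size greater than $\ell/2$. Taking all the hyperplanes does so as well. So there is such a hitting set $R$ of size $O(\rho)$.

Let $B$ be the intersection of the half-spaces of $R$ and the auxiliary ones. Its closure is a simple polytope with $O(\rho)$ facets. By the upper bound theorem (McMullen, 1970), it has $O(\rho^{\lfloor D/2\rfloor})$ vertices. Each vertex belongs to $D!$ maximal chains of faces. Choosing a point in the relative interior of every face therefore gives a barycentric triangulation with $O(\rho^{\lfloor D/2\rfloor})$ simplices.

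Choose the point $c$ interior to $B$ last. Suppose that $y\in Y\cap B$ lay in a simplex of dimension less than $D$. Then $c$ would lie in the affine hull of $y$ and a (possibly empty) boundary simplex of dimension at most $D-2$. We choose $c$ outside these finitely many proper flats. The open $D$-simplices then partition $Y\cap B$.

None of these open simplices meets a hyperplane of $R$, so each meets at most $\ell/2$ of the given hyperplanes. Discard a simplex if it is disjoint from one of the given half-spaces. Otherwise intersect it with the half-spaces whose boundaries meet it. The resulting cells are disjoint, each uses at most $D+1+\ell/2\le\ell$ half-spaces, and their union agrees with the given intersection on $Y$. ■

Arbitrary features offer no simplices. Nevertheless, a bound on pairwise overlaps alone yields a decomposition of linear size.

**Lemma 8** *Suppose that $K_2(s)\le as$ for all $s\le r$, and let $Y\subseteq X$ be finite and nonempty. Take as cells the conjunctions of at most*
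$$\ell=1+11a\log_2(2r)(1+\ln|Y|)$$
*features or negated features. Then every $f\in\mathcal C_r$ has an $(r+1)$-decomposition on $Y$.*

**Proof** Let $R\ne\emptyset$ be the set of features of $f$. For $h\in R$, let $Y_h$ consist of the points of $Y$ covered by $h$ and by at least one other member of $R$. We first show that some $Y_h$ is covered by few members of $R\setminus\{h\}$.

Let $\nu_h$ be the fractional covering number of $Y_h$ by $R\setminus\{h\}$. By linear programming duality, there are weights $w_h(x)\ge0$ on $Y_h$, of total $\nu_h$, such that each other feature of $R$ covers weight at most 1.

Say that $x$ has *level* $j$ if $2^j\le|R(x)|-1<2^{j+1}$. Let $\nu_{h,j}$ be the $w_h$-weight of level $j$. Fix $j$, and form $R'$ by keeping each feature of $R$ independently with probability $\theta=2^{-j-1}$. Join $h,h'\in R'$ by an edge if $R'(x)=\{h,h'\}$ for some $x$. By hypothesis, this graph has at most $a|R'|$ edges.

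Suppose that $h$ is kept. Each neighbor of $h$ covers $w_h$-weight at most 1. So the degree of $h$ is at least the $w_h$-weight of the points covered by exactly one other kept feature. A level-$j$ point covered by $k$ other features of $R$ has this property with probability
$$k\theta(1-\theta)^{k-1}\ge\tfrac12(1-\theta)^{1/\theta-1}\ge\frac1{2e}.$$
Taking the expected sum of the degrees gives
$$\frac\theta{2e}\sum_{h\in R}\nu_{h,j}\le2a\theta|R| .$$
There are at most $\log_2(2r)$ levels. Hence some $h$ has $\nu_h\le4ea\log_2(2r)\le11a\log_2(2r)$. The greedy cover exceeds the fractional covering number by a factor of at most $1+\ln|Y|$ (Lovász, 1975). So $Y_h$ is covered by a set $C\subseteq R\setminus\{h\}$ with $|C|\le\ell-1$.

On $Y$, the cell $g_h=(1-h)\prod_{h'\in C}h'$ is the indicator of the points covered by $h$ and by no other member of $R$. Therefore
$$\prod_{h'\in R}h'=\prod_{h'\in R\setminus\{h\}}h'-g_h\qquad\text{on }Y.$$
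Repeating the argument with $R\setminus\{h\}$ gives $f=1-\sum_hg_h$ on $Y$, with $\sum_hg_h\le1$. The constant 1 is the empty conjunction, so it is a cell. ■

## 5. Limits on Efficient Learners

We now turn overlaps into hard distributions. Fix $t\ge1$ and a set $R$ of at most $r$ features. Let $T$ be a set of $K$ points whose sets $R(x)$ are distinct and have size $t$. Inner products, norms and averages of functions on $T$ refer to the uniform distribution. In this section a bar denotes an average.

Let $q\in\{2,3\}$ and draw $z$ uniformly from $\mathbb F_q^R$. Put $c(0)=1$ and $c(u)=-1/(q-1)$ for $u\neq0$. Define
$$f_z=\bigwedge_{h:\,z_h\ne0}h,\qquad \phi_z(x)=\prod_{h\in R(x)}c(z_h).$$
Note that $\phi_z(x)=1$ whenever $f_z(x)=1$, and that $\mathbb E_z\bar f_z=q^{-t}$.

Since $c(z_h)$ has mean zero, the variables $\phi_z(x)$ are orthogonal for distinct $x\in T$. Hence every fixed $g$ satisfies
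$$\mathbb E_z\langle g,\phi_z\rangle^2\le\|g\|^2/K.\tag{1}$$
We also use hypercontractivity (O'Donnell, 2014, Chapter 10). If $W$ is a multilinear polynomial of degree $t$ in independent variables whose values all have probability at least $1/3$, then $\|W\|_k\le(3k)^{t/2}\|W\|_2$ for $k\ge2$. With (1) and Markov's inequality, this gives
$$\Pr_z\big\{|\langle g,\phi_z\rangle|>e(3k)^{t/2}\|g\|/\sqrt K\big\}\le e^{-k}.\tag{2}$$
Call $z$ *good* if $|\bar\phi_z|\le1/4$. By (1), this fails with probability at most $16/K$.

For good $z$, and parameters $0<\beta\le1/2$ and $0<\lambda\le1$, define $P_z$ as follows. With probability $\beta$, the label is 1 and $x$ is uniform on $T$. Otherwise the label is 0 and $x$ has density
$$\omega_z(x)=\frac{1-\lambda\phi_z(x)}{1-\lambda\bar\phi_z}$$
with respect to the uniform distribution. Let $P_\circ$ be the same distribution with $\lambda=0$. Under $P_\circ$ the label is independent of $x$, so every classifier has error at least $\beta$.

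We use two settings of the parameters:

- **(A)** $\beta=1/2$, with any $\lambda$;
- **(B)** $\beta=\eta/4$ and $\lambda=1-\eta^2/8$, where $0<\eta<1/2$.

**Lemma 9** *For good $z$, in both settings, the error of $f_z$ under $P_z$ is at most $\beta-\beta\lambda\bar f_z/2$. In setting* (B) *with $q=3$, the distribution $P_z$ has $\eta$-bounded noise.*

**Proof** Where $f_z=1$, the density equals $\omega^*=(1-\lambda)/(1-\lambda\bar\phi_z)$. The error of $f_z$ is thus
$$\beta-\bar f_z\,\big(\beta-(1-\beta)\omega^*\big).$$
In setting (A) we have $\omega^*\le1-3\lambda/4$. In setting (B) we have $\omega^*\le\eta^2/6\le\beta/2$. The first claim follows.

In setting (B), where $f_z=1$, the probability of label 0 is at most $\omega^*/\beta<\eta$. Where $f_z=0$ and $q=3$, we have $\phi_z\le1/4$ and so $\omega_z\ge3/5$. The probability of label 1 is then at most $5\beta/(3(1-\beta))<\eta$. ■

**Theorem 10** *Fix $t$ and $\eta$, and let $K=K_t(r)$ be sufficiently large. Consider any statistical query learner of precision $m$ that makes at most $Q\ge2$ queries.*

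*(a) For some distribution, its excess error is at least*
$$c_t\min\Big\{1,\sqrt{\frac{K}{m(\ln Q)^t}}\Big\}.$$

*(b) If $m\le c_{t,\eta}K/(\ln Q)^t$, its excess error is at least $\eta3^{-t}/20$ for some distribution with $\eta$-bounded noise.*

*The positive constants depend only on their subscripts. Both claims hold even if the learner is given $R$ and $T$.*

**Proof** Take $q=3$ and $k=\ln(8\cdot3^tQ/\beta)$. Suppose that
$$32\lambda^2(3k)^tm\le K.\tag{3}$$
Under $P_z$, let the oracle return the mean under $P_\circ$ whenever this is a permitted answer, and the true mean otherwise.

Fix the coins of the learner and run it with the exact means under $P_\circ$. This produces at most $Q$ queries and a classifier $f_\circ$, none of which depends on $z$.

For a query $\psi$, put $g=\psi(\cdot,0)$, and let $\mu_z$ and $\mu_\circ$ be its means under $P_z$ and $P_\circ$. For good $z$,
$$\Delta:=|\mu_z-\mu_\circ|=\frac{(1-\beta)\lambda\,|\langle g-\bar g,\phi_z\rangle|}{1-\lambda\bar\phi_z}
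\le\tfrac43(1-\beta)\lambda\,|\langle g-\bar g,\phi_z\rangle| .\tag{4}$$
Moreover,
$$(1-\beta)\|g-\bar g\|^2\le\mathrm{Var}_{P_\circ}\psi\le\mu_\circ(1-\mu_\circ).$$
By (2) and (3), outside an event of probability at most $e^{-k}$, a good $z$ satisfies
$$\Delta^2\le\frac{\mu_\circ(1-\mu_\circ)}{2m}\le\frac{\mu_z(1-\mu_z)+\Delta}{2m}.$$
Then either $\Delta\le1/m$ or $\Delta^2\le\mu_z(1-\mu_z)/m$, so $\mu_\circ$ is a permitted answer. Consequently, the probability that $z$ is good and the learner does not return $f_\circ$ is at most $Qe^{-k}$.

Now apply (4) to the loss of a classifier. For good $z$, every classifier has error at least $\beta-\lambda$ under $P_z$. For the fixed classifier $f_\circ$, inequality (1) bounds the expected shortfall below $\beta$ by $\lambda/\sqrt K$.

Average the excess error over $z$ and the coins, counting zero when $z$ is not good. By Lemma 9, this average is at least
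$$\frac{\beta\lambda}2\Big(3^{-t}-\frac{16}K\Big)-\frac\lambda{\sqrt K}-\lambda Qe^{-k}\ \ge\ \frac{\beta\lambda3^{-t}}4$$
for large $K$. Some good $z$ has at least this excess error.

For (a), use setting (A) with the largest $\lambda\le1$ allowed by (3). For (b), use setting (B), in which $\lambda\ge31/32$. ■

To reach learners that do more than count, we need a complexity assumption. We use the sparse learning parity with noise assumption. Its binary form goes back to Feige (2002) and Alekhnovich (2003); see Dao et al. (2023) for other fields.

A *noisy equation* for a secret $z\in\mathbb F_q^N$ consists of $t$ distinct uniformly chosen indices $h_j$, independent uniform nonzero coefficients $\sigma_j$, and a value $b$. With probability $1-\gamma$ we set $b=\sum_j\sigma_jz_{h_j}$. Otherwise $b$ is uniform.

**Assumption 11** (for given $q$ and $t\ge3$) *Fix any $\gamma\in(0,1)$ and $\delta>0$, and let the secret be uniform. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $N^{t/2-\delta}$ independent noisy equations from equations whose values $b$ are all uniform and independent.*

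**Theorem 12** *Fix $t\ge3$, $q\in\{2,3\}$, and $\eta,\delta\in(0,1/2)$. Suppose that Assumption 11 holds and that $(t,n)$-grids can be constructed in time polynomial in $n$. Then no polynomial-time learner using at most $r^{t/2-\delta}$ examples has excess error at most $\eta q^{-t}/20$ for all large $r$ and all distributions with $\inf_{\mathcal C_r}\mathrm{er}\le\eta$.*

*For $q=3$, this remains true for distributions with $\eta$-bounded noise. The learner may return any classifier that can be evaluated in polynomial time.*

**Proof** Take a grid with $n=\lfloor r/t\rfloor$, so that $K=n^t$. Identify its $N=tn$ features with the unknowns. Use setting (B) and $\gamma=1-\lambda$.

Keep an equation if $b=1$ and its unknowns are $h_{1,i_1},\dots,h_{t,i_t}$ for some $\mathbf i$. Turn it into the point $x=x(\mathbf i)$. The condition on the unknowns has probability at least $t!/t^t$.

Let $\zeta=e^{2\pi\sqrt{-1}/q}$. For $s\ne0$ and uniform nonzero $\sigma$, we have $\mathbb E\,\zeta^{s\sigma u}=c(u)$. Fourier inversion therefore gives
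$$\Pr\{b=1\mid x,z\}=\frac1q\Big(1+\lambda\phi_z(x)\sum_{s\ne0}\zeta^{-s}\Big)=\frac{1-\lambda\phi_z(x)}q .$$
For good $z$, each equation is thus kept with probability bounded away from zero, and the kept points are independent with density $\omega_z$. If the values $b$ are uniform, the kept points are uniform.

Generate examples as follows. With probability $\beta$, output a uniform grid point with label 1. Otherwise output the next kept point with label 0. This simulates $P_z$ in the first case and $P_\circ$ in the second. With probability $1-o(1)$, a supply of $N^{t/2-\delta/2}$ equations suffices for the training set and one test example.

Run the learner and report whether it errs on the test example. In the uniform case this happens with probability at least $\beta-o(1)$. In the other case, Lemma 9 and the supposed guarantee bound the probability by
$$\beta-\frac{\eta\lambda q^{-t}}8+\frac{\eta q^{-t}}{20}+o(1).$$
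The two probabilities differ by a positive constant, contrary to Assumption 11. ■

## 6. Performance Assessment

Consider the following feature sets on $\mathbb R^d$, each closed under complement. The map $\Phi$ turns their members into half-spaces of $\mathbb R^D$.

| Features | $\Phi(x)$ | $D$ | $\kappa=\lfloor D/2\rfloor$ |
|---|---|---|---|
| half-spaces ($d\ge2$) | $x$ | $d$ | $\lfloor d/2\rfloor$ |
| Euclidean balls | $(x,\sum_jx_j^2)$ | $d+1$ | $\lceil d/2\rceil$ |
| axis-parallel ellipsoids | $(x,x_1^2,\dots,x_d^2)$ | $2d$ | $d$ |

**Lemma 13** *Each of these feature sets contains an explicit $(\kappa,n)$-grid whose points lie in $\{0,\dots,6\kappa n^3\}^d$.*

**Proof** We describe the region covered by $h_{j,a}$. Unused coordinates are set to zero.

For half-spaces, put $x(\mathbf i)=(i_1,i_1^2,\dots,i_\kappa,i_\kappa^2)$. Then $(i_j-a)^2$ is an affine function $A_{j,a}$ of $x(\mathbf i)$. Use the region $A_{j,a}<1/2$.

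For ellipsoids, put $x(\mathbf i)=\mathbf i$. Use the region
$$(x_j-a)^2+\frac1{4dn^2}\sum_{k\ne j}x_k^2<\frac12 .$$

For balls, let $V=2\kappa n^2$ and
$$x(\mathbf i)=(3Vi_1,\ i_2,i_2^2,\dots,i_\kappa,i_\kappa^2)\in\mathbb R^{2\kappa-1}.$$
The distance from $x(\mathbf i)$ to $(3Va,0,\dots,0)$ is at most $V$ if $i_1=a$, and at least $3V$ otherwise. For $j=1$, use the ball of radius $2V$ with this center. For $j\ge2$, the quantity $(i_j-a)^2$ is again an affine function $A_{j,a}$ of the point. If $B$ bounds the norms of all the points, use
$$A_{j,a}(x)+\|x\|^2/(4B^2)<1/2,$$
which defines a ball. ■

**Theorem 14** *Fix $d$ and one of the three feature sets. Let $2D+2\le\ell\le r$ and $\rho=\min\{r,(r/\ell)\ln r\}$.*

*(a) For every distribution,* **BuildCM** *runs in time $m^{O(\ell)}$, times a polynomial in the input length, and has excess error $O(\sqrt{\ell\rho^\kappa\ln m/m})$. In particular, polynomial time suffices for excess error*
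$$O\Big(\sqrt{r^\kappa\ln m/m}\Big).$$

*(b) On the input space $\{0,\dots,6r^3\}^d$,* **GreedyCM** *achieves excess error $O(\sqrt{\rho^\kappa/m})$ with $m\,r^{O(\ell)}$ queries. On the same space, for large $r$, every learner making $Q\ge2$ queries of precision $m$ has worst-case excess error*
$$\Omega\Big(\min\Big\{1,\sqrt{(r/\ln Q)^\kappa/m}\Big\}\Big).$$
*For fixed $\eta$, excess error below $\eta3^{-\kappa}/20$ requires $m=\Omega((r/\ln Q)^\kappa)$ even under $\eta$-bounded noise.*

*(c) If $\kappa\ge3$ and Assumption 11 holds with $t=\kappa$, then $r^{\kappa/2-\delta}$ examples do not suffice for any polynomial-time learner, in the sense of Theorem 12.*

**Proof** Take as cells the preimages under $\Phi$ of the cells of Lemma 7, so that $M=O(\rho^\kappa)$. On $s$ points, half-spaces of $\mathbb R^D$ induce at most $(s+1)^{D+1}$ labelings. For fixed $D$ these can be listed, with representatives, in polynomial time. Hence $\ln\Pi=O(\ell\ln m)$ and the linear program has size $m^{O(\ell)}$. Theorem 5 gives (a), with $\ell=2D+2$ for the last claim.

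On the finite space in (b) there are $r^{O(\ell)}$ distinct cells, and Theorem 6 gives the upper bound. Lemma 13, with $n=\lfloor r/\kappa\rfloor$, shows that $K_\kappa(r)=\Omega(r^\kappa)$ on that space. Theorem 10 gives the lower bounds in (b), and Theorem 12 gives (c). ■

Since $\ln Q=O(\ell\ln r+\ln m)$ for **GreedyCM**, the two bounds in (b) agree up to logarithmic factors for every $\ell$. For balls, part (a) gives an almost linear sample size when $d\le2$. By part (b), statistical query learners lose this from $d=3$ on.

Part (c) also limits every possible improvement of the SCM's training procedure. Suppose that a polynomial-time algorithm always returned at most $r^{\kappa/2-\delta}$ balls, with a training error rate within $q^{-\kappa}/100$ of the best $r$ balls. Conjunctions of $s$ balls have VC dimension $O(s\ln s)$ (Blumer et al., 1989). With $m=r^{\kappa/2-\delta/2}$, the algorithm would therefore have excess error at most $q^{-\kappa}/100+o(1)$. This contradicts (c) with $\eta=1/4$.

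Boolean attributes contain $(t,n)$-grids for every $t$. So if Assumption 11 holds for $q=3$ and all $t\ge3$, Theorem 12 also applies to ordinary conjunctions of $N$ attributes. They cannot be learned to excess error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$ under $\eta$-bounded noise, for any fixed $\eta>0$.

We finish with arbitrary features.

**Theorem 15** *Let $|\mathcal H|=N\ge2$, and suppose that $K_2(s)\le as$ for all $s\le r$, where $a\ge1$. Then* **BuildCM** *runs in time $N^{O(a\ln r\ln m)}$ and has excess error*
$$O\Big(\sqrt{ar\ln r\,\ln m\,\ln N/m}\Big).$$
*If $X$ is finite,* **GreedyCM** *has excess error $O(\sqrt{r/m})$ with $mN^{O(a\ln r\ln(2|X|))}$ queries.*

**Proof** Use the cells of Lemma 8, of which there are at most $(2N+1)^\ell$. Apply Theorem 5 with $|Y|\le m$, and Theorem 6 with $Y=X$. ■

**Corollary 16** *Consider a collection of finite pairs $(X,\mathcal H)$ that is closed under deleting points and features. Let $K_2(r)$ be the largest overlap number in the collection. The following are equivalent.*

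1. *$K_2(r)\le r^{1+o(1)}$.*
2. *For every fixed $\epsilon>0$, excess error $\epsilon$ is achievable throughout the collection by statistical query learners with $m\le r^{1+o(1)}$ and $\ln Q\le r^{o(1)}\ln(2|X|)\ln(2|\mathcal H|)$.*

**Proof** Under the first condition, Theorem 15 applies with $a=r^{o(1)}$ and $m=O(r/\epsilon^2)$.

If the first condition fails, then $K_2(r)\ge r^{1+c}$ for some $c>0$ and infinitely many $r$. Keep only the at most $r$ features and $r^2$ points that witness this. The second condition would give $\ln Q=r^{o(1)}$ and $m\le r^{1+o(1)}$ on these pairs. By Theorem 10(a), the excess error is then at least an absolute constant for large such $r$. This is a contradiction for small $\epsilon$. ■

## 7. Conclusion and Outlook

Without noise, the number of features in the best machine governs the sample size of an efficient learner. With noise, the number of ways in which features can overlap matters as well. For balls, this raises the sample size from almost linear to $r^{\Theta(d)}$, under Assumption 11. A combination of short conjunctions attains this order.

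Our answer is incomplete in two respects. First, the exact exponent and Corollary 16 concern statistical query learners. For general polynomial-time learners the lower bound is conditional, leaves a factor two in the exponent, and says nothing about balls in dimensions three and four. Spectral methods solve planted problems of the kind we use from about $r^{\kappa/2}$ examples (Feldman et al., 2018). Closing this gap will therefore take different instances or a better algorithm.

Second, our lower bounds concern an excess error that is independent of $r$ but exponentially small in $d$. They do not exclude an efficient learner that comes within a constant factor of the best error from an almost linear sample. Whether one exists remains open.
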